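\documentclass[a4paper,UKenglish]{lipics}

\usepackage{microtype}
\usepackage{enumerate}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\autW}{\mathcal{W}}
\newcommand{\code}[2]{\langle #1\rangle_{#2}}

\title{A Dichotomy Theorem for Two-Player Distributed Synthesis with Hidden Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy Theorem for Two-Player Distributed Synthesis}
\authorrunning{}
\Copyright{}
\serieslogo{}

\begin{document}

\maketitle

\begin{abstract}
We study synchronous coordination games with finite-state observations and
$\omega$-regular tree objectives that need not be observable. With two players,
each state of knowledge that can arise under a strategy forms a graph on their
information sets. We prove that synthesis over a subgraph-closed class of such
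graphs is decidable if, and only if, there is a number $k$ for which the class
excludes the path on $k$ vertices and every star with $k$ edges of multiplicity
$k$ subdivided into paths of even length. The positive half extends to any
number of players, and it yields finite-state strategies. The negative half
shows that bounded knowledge does not ensure decidability: with a hidden
co-B\"uchi objective, synthesis is undecidable even if the graphs have
tree-depth at most three and there are finitely many knowledge states up to
homomorphic equivalence.
\end{abstract}

\section{Introduction}

To synthesise a distributed system is to solve a game in which a team of
players, each with his own view of the play, pursues a common objective against
the environment. Whether the team can win is undecidable in
general~\cite{PR79,PR90}. The classical remedy is to order the players by their
information~\cite{PR90,KV01}, and for fixed communication architectures such an
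order is essentially necessary~\cite{FS05}. When the flow of information depends
on the play, there are further decidable cases. The order may change over
time~\cite{BMV15}, the players may regain common knowledge of the state again
and again~\cite{BM14}, or they may exchange their histories over unreliable
links~\cite{BBBFS20,BBFGNS26}.

A common explanation for these results is that the knowledge of the players
stays bounded. Berwanger, Kaiser and Puchala~\cite{BKP11} made this precise for
objectives that all players can observe: synthesis is decidable if finitely many
epistemic models arise, up to homomorphic equivalence. However, the correctness
of a distributed system usually depends on events that some of its components do
not see. Berwanger, Mathew and Ramanujam~\cite{BMR16} therefore turned to
\emph{hidden} objectives. They showed that a winning strategy with finitely many
finite knowledge states, up to isomorphism, retracts to a finite-state one. As
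their main open question, they asked for a structural description of the largest
class of games on which retractions give finite-state strategies and
decidability.

We answer this question for two players and for classes defined by excluded
subgraphs. Draw a knowledge state as a graph whose vertices are the information
sets of the players, with an edge between two sets that intersect. Let $\calC$
be a class of graphs closed under subgraphs, and consider the games whose
knowledge states lie in $\calC$ under every strategy. There are exactly two
obstacles to decidability (Theorem~\ref{thm:dichotomy}). One is familiar: long
paths, that is, long chains of mutual uncertainty. The other consists of
\emph{thick stars}, in which one information set is joined to many other
information sets \emph{of the same player}, to each by many disjoint paths. If
both obstacles are bounded in size, then synthesis is decidable and finite-state
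strategies suffice, for all $\omega$-regular tree objectives. This half holds
for any number of players (Theorem~\ref{thm:decidable}).

The second obstacle is specific to hidden objectives. Thick stars need not
contain long paths, and they can be homomorphically equivalent to structures of
bounded size. Nevertheless they make synthesis undecidable, already for a
co-B\"uchi condition. Hence observability cannot be dropped from the theorem
of~\cite{BKP11} (Corollary~\ref{cor:bkp}). The boundary is a fine one: for thick
stars whose paths all have the same length, synthesis is decidable precisely
when that length is odd.

Our positive proof starts from the idea in~\cite{BMR16} of redirecting a history
to a similar one with a smaller progress measure. Bollig et
al.~\cite{BBFGNS26} recently used this idea to characterise the $\omega$-regular
lossy-link adversaries under which two-process synthesis is decidable. Their
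model has unbounded messages, and their undecidable cases come from long paths;
neither their classification nor ours contains the other. In our setting, whole
groups of histories must be redirected together. The groups are nested, the
nesting changes during the play, and the measures of two groups may be
incomparable. We deal with this by attaching a list of ordinals to each group.
Ordering the entries by age is borrowed from appearance records and
determinisation~\cite{GH82,Saf88}, and the search for interchangeable groups
follows the reduction arguments for bounded tree-depth~\cite{NO06}.

\section{The Model}

We use the games of~\cite{BMR16}. There are $n$ players with finite sets $A^i$
of \emph{actions}, and Nature has a finite set $D$ of \emph{directions}. Let
$A=A^1\times\dots\times A^n$ and $\Gamma=A\times D$. In each stage $0,1,\dots$
the players choose actions and then Nature chooses a direction. A
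\emph{history} is a word in $\Gamma^*$, and a \emph{play} is a word in
$\Gamma^\omega$. A \emph{game} $\calG$ gives each player $i$ a finite Mealy
machine $\calO^i$ that reads the moves and emits one \emph{observation} per
stage. We write $\tau\sim^i\tau'$ if two histories yield the same observation
sequence for player~$i$.

A \emph{strategy} $s$ is a profile of functions $s^i$ from the observation
sequences of player $i$ to $A^i$. It is \emph{finite-state} if each $s^i$ is
computed by a finite Moore machine. The histories that follow $s$ form a tree
$H_s$. A \emph{specification} is a parity tree automaton
$\autW=(Q,\Delta,q_\varepsilon,\Omega)$ with $\Delta\subseteq Q\times A\times Q^D$.
A run labels $H_s$ with states, starting from $q_\varepsilon$, so that the state
at a history, the action profile played there, and the states at its successors
form a transition. It is accepting if, on every branch, the least priority that
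occurs infinitely often is even. In this case $s$ is \emph{winning}. We call
$(s,\rho)$ a \emph{witness} if the \emph{annotation} $\rho(\tau)$ lists the
states of the machines $\calO^i$ after $\tau$ and the state of an accepting run
at~$\tau$. Every $\omega$-regular set of plays can be given as a specification.
The \emph{synthesis problem} asks whether a winning strategy exists, given
$\calG$ and~$\autW$. We also consider the variant that asks for a finite-state
one.

A \emph{frame} $F$ is a set of \emph{worlds} with equivalence relations
$\sim^1,\dots,\sim^n$, where each world is labelled with a profile of states of
the machines $\calO^i$. Subsets are regarded as subframes. A \emph{cell} of
player $i$ is a $\sim^i$-class tagged with its \emph{owner}~$i$. The
\emph{incidence graph} $G(F)$ has the worlds and the cells as nodes, and joins
each world to its $n$ cells. Connectivity of frames refers to this graph.

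For each $t$, the set $H_s\cap\Gamma^t$ is a finite frame. Its connected
components are the \emph{d-states} of $s$; these are the distributed states
of~\cite{BMR16} for tree-shaped strategies. The d-states of a game are those of
all its strategies, winning or not. For two players, the \emph{information
graph} of a frame is the simple bipartite graph on its cells in which two cells
are adjacent if they share a world.

A \emph{$k$-path} is a path on $k$ nodes. A \emph{thick $k$-star} consists of a
\emph{centre}, $k$ further nodes called \emph{tips}, and for each tip $k$ paths
of length at least two from the centre to that tip, such that no inner node of
one of these $k^2$ paths lies on another. It is \emph{even} if all the paths have
even length. We write $S_{k,m}$ for the thick $k$-star whose paths all have
length~$m$. Such graphs are known as obstructions to
tree-partitions~\cite{DO96}. Containment always means containment as a subgraph,
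not necessarily induced.

\begin{definition}
Let $k\ge2$. A frame is \emph{$k$-simple} if its incidence graph contains no
$k$-path, and no thick $k$-star whose centre and tips are cells of one and the
same player. A game is $k$-simple if all its d-states are.
\end{definition}

\section{Modules and Decompositions}

Our first task is to find the parts of a d-state that can be merged. We look for
parts that could be duplicated at will without creating a small pattern foreign
to the game. Fix a game $\calG$ and a number $k\ge 2$.

A frame is \emph{realisable} if it is isomorphic, labels included, to a subframe
of $H_s\cap\Gamma^t$ for some $s$ and~$t$. A possibly infinite frame is
\emph{locally realisable} if its connected subframes with at most $k^3$ worlds
are realisable.

A \emph{choice} on $F$ is a map $a\colon F\to A$ whose $i$-th component is
constant on each cell of player~$i$. The \emph{update} $F\cdot a$ has the worlds
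$(w,d)\in F\times D$. The label of $(w,d)$ is reached from that of $w$ by reading
the move $(a(w),d)$. We put $(w,d)\sim^i(v,e)$ if $w\sim^i v$ and $\calO^i$ emits
the same observation in the two steps. The projection $\pi(w,d)=w$ extends to
cells, and gives a graph homomorphism $G(F\cdot a)\to G(F)$ that preserves
owners.

\begin{lemma}\label{lem:local}
\begin{enumerate}[(i)]
\item Every update of a locally realisable frame is locally realisable.
\item If $\calG$ is $k$-simple, then so is every locally realisable frame.
\item Given $\calG$ and $k$, it is decidable whether $\calG$ is $k$-simple.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F$ is realised in $H_s\cap\Gamma^t$, we realise $F\cdot a$ by changing $s$
on observation sequences of length $t$ to agree with~$a$. A connected subframe of
an update lies in the update of its projection, which is connected and has no
more worlds. This proves~(i).

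A thick $k$-star without a $k$-path passes through fewer than $k^3$ worlds. So a
frame that is not $k$-simple has a connected subframe with at most $k^3$ worlds
that is not $k$-simple: take the worlds on the path or the star. If this
subframe is realisable, it embeds in a d-state. This proves~(ii). It also shows
that $\calG$ is $k$-simple exactly if all realisable frames with at most $k^3$
worlds are. Up to isomorphism, these frames can be computed by starting with
$\{\varepsilon\}$ and closing under subframes of updates with at most $k^3$
worlds. This proves~(iii).
\end{proof}

For the rest of this section and in the next, we assume that $\calG$ is
$k$-simple.

Let $F$ be a finite frame. A \emph{module} is a nonempty connected set $M$ of
nodes of $G(F)$ that contains all worlds of each of its cells. Its
\emph{boundary} $\partial M$, the set of outside nodes adjacent to $M$, thus
consists of cells. A \emph{decomposition} of $F$ is a family $\calM$ of modules
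that includes the components of $G(F)$, and in which any two members are nested
or disjoint. Under inclusion it is a forest whose roots are the components. The
\emph{bag} $B(M)$ consists of the nodes of $M$ that lie in no child of~$M$.

No edge joins two disjoint modules. Therefore $\partial M$ lies in the bags of
the proper ancestors of~$M$. If $M$ has a parent, then $\partial M$ meets the bag
of the parent, because the parent is connected. In particular, all bags are
nonempty.

The \emph{expansion} $F^\calM$ replaces every module by infinitely many copies.
The nodes of its incidence graph are the pairs $(x,c)$, where $x$ is a node of
$G(F)$ and $c$ assigns a natural number to each member of $\calM$ that
contains~$x$. We say that $(x,c)$ lies \emph{over} $x$, and it inherits the label
or owner of~$x$. A world $(w,c)$ belongs to a cell $(y,c')$ if $w$ belongs to $y$
and $c$ extends~$c'$. We call $\calM$ \emph{admissible} if $F^\calM$ is locally
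realisable.

A \emph{copy} of $M$ consists of all nodes over $M$ with prescribed numbers on
$M$ and its ancestors. Copies are connected. Indeed, prescribing numbers for the
descendants as well selects a graph isomorphic to $M$, and all these graphs share
the nodes over $B(M)$.

\begin{lemma}\label{lem:shape}
Let $\calM$ be admissible, and let $M\in\calM$.
\begin{enumerate}[(i)]
\item Every chain in $\calM$ has fewer than $k$ members.
\item $|\partial M|<k$.
\item Any two cells in $\partial M$ with the same owner lie in the same bag.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, the expansion is $k$-simple.

(i) Let $M_1\supsetneq\dots\supsetneq M_k$. Start at a node in a copy of $M_1$.
Inside it, choose a copy of $M_2$ that avoids this node, and follow a shortest
path to it within the copy of $M_1$. Continue in the same way inside the copy of
$M_2$, and so on. This gives a path with at least $k$ nodes.

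(ii) Fix numbers for the proper ancestors of~$M$. This selects one node over
each cell of $\partial M$, and infinitely many disjoint copies of $M$ are
adjacent to all the selected nodes. So one path can visit all of them.

(iii) Otherwise there are cells $y,z\in\partial M$ with the same owner, and a
proper ancestor $P$ of $M$, such that $z\in B(P)$ and $y$ lies in the bag of a
proper ancestor of~$P$. Fix numbers for the proper ancestors of~$P$. This selects
a node over $y$, which we take as a centre. Then $k$ copies of $P$ supply $k$
tips over~$z$. Inside each of them, $k$ copies of $M$ supply $k$ paths from the
centre to the tip. This is a forbidden thick star.
\end{proof}

Decompositions can be carried along a play.

\begin{lemma}\label{lem:update}
If $\calM$ is an admissible decomposition of $F$, then the components of the sets
$\pi^{-1}(M)$, for $M\in\calM$, form an admissible decomposition of $F\cdot a$.
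\end{lemma}

\begin{proof}
Since $\pi$ is a graph homomorphism, these sets are modules, they are nested or
disjoint, and they include the components of $G(F\cdot a)$. For a node $x$ with
$\pi(x)\in M$, let $M[x]$ be the component of $\pi^{-1}(M)$ containing~$x$. Send
a world $((w,d),c')$ of the new expansion to $((w,c),d)$, where
$c(M)=c'(M[(w,d)])$. The target is a world in the update of $F^\calM$ by the
choice $(w,c)\mapsto a(w)$.

The new modules containing a node $x$ are exactly the sets $M[x]$. So this map
is injective. Also, if $\pi(y)\in M$ for a cell $y$, then $M[y]=M[x]$ for all
worlds $x$ of~$y$. So the map preserves and reflects each relation $\sim^i$. It
is thus an embedding, and Lemma~\ref{lem:local}(i) applies.
\end{proof}

An update can enlarge the bags. The next lemma says that a large bag always
makes room for another module.

\begin{lemma}\label{lem:bags}
There is a number $b$, computable from $\calG$ and $k$, such that in every
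inclusion-maximal admissible decomposition all bags have at most $b$ nodes.
\end{lemma}

\begin{proof}
Let $b=L^k$, where $L$ will be chosen below, and suppose that $B=B(M)$ has more
than $b$ nodes. A depth-first search tree of $M$ has fewer than $k$ levels. So
one of its nodes has at least $L$ children whose subtrees meet~$B$. Let $X$ be
the path from the root to this node. Then $|X|<k$, and at least $L$ components of
$M\setminus X$ meet~$B$.

We turn $X$ into a set $Y\subseteq B$ of at most $k(n+k)$ cells. Keep each cell
of $X\cap B$. Replace each world of $X\cap B$ by its neighbours in~$M$. Replace
each node of $X$ that lies in a child $C$ of $M$ by $\partial C\cap M$. A
component of $M\setminus Y$ that meets $X$ is then a single world of $X$ or a
child of~$M$. Every other component lies within a component of $M\setminus X$.
Hence at least $L-k(n+k)$ components $Z$ of $M\setminus Y$ meet~$B$. Each such
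$Z$ is a module with $\partial Z\subseteq Y\cup\partial M$, and it contains every
child of $M$ that it meets.

Fix a copy of $M$ in $F^\calM$, and let $Z^*$ be the set of its worlds over~$Z$.
Mark each of these worlds with the cells of $Y\cup\partial M$ to which its
underlying world belongs. The \emph{type} of $Z$ is the set of isomorphism types
of marked subframes of $Z^*$ with at most $k^3$ worlds. As $|Y\cup\partial M|$ is
bounded, the number of types has a computable bound independent of~$L$. Choose
$L$ so large that $k^3$ components $Z_1,\dots,Z_{k^3}$ must have the same type.

Now $Z_1$ is a proper subset of $M$ that meets $B$, so $\calM\cup\{Z_1\}$ is a
strictly larger decomposition. Its expansion arises from $F^\calM$ by replacing
$Z_1^*$, in every copy of $M$, with infinitely many duplicates. Let $U$ be a set
of at most $k^3$ worlds of this expansion. Within a copy of $M$, it meets at most
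$k^3$ of the following parts: the duplicates of $Z_1^*$ and the sets
$Z_2^*,\dots,Z_{k^3}^*$. Since the types agree, we can move these pieces of $U$,
with their marks, into distinct sets among $Z_1^*,\dots,Z_{k^3}^*$. A part shares
with the remaining worlds only cells over $Y\cup\partial M$. So doing this in
every copy of $M$ embeds $U$ in $F^\calM$. Hence $\calM\cup\{Z_1\}$ is
admissible, contrary to maximality.
\end{proof}

\section{Nested Retractions}

Fix a specification $\autW$ and a witness $(s,\rho)$. We will fold the tree
$H_s$, level by level, so that its d-states become small and the parity condition
is kept.

\subsection{Progress measures and lists}

We use a standard progress measure (see~\cite{Kla94,BMR16}). For an odd priority
$p$, put $\sigma\prec_p\tau$ if $\sigma$ properly extends $\tau$ in $H_s$ and the
least priority on the path from $\tau$ to $\sigma$, excluding $\sigma$, is~$p$.
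This relation is well-founded because the run is accepting. Let $\mu_p$ be its
ordinal rank function. For every successor $\tau'$ of $\tau$, we have
$\mu_p(\tau')\le\mu_p(\tau)$ if the priority of $\tau$ is at least $p$, and
$\mu_p(\tau')<\mu_p(\tau)$ if it equals~$p$. We call the values $\mu_p(\tau)$ the
\emph{ranks} of~$\tau$.

Let $\theta_1>0$ be an ordinal above all ranks, and let $\theta_{j+1}$ be the
order type of $\theta_1\times\dots\times\theta_j$ in the lexicographic order.
Then $\theta_1\le\theta_2\le\cdots$. A \emph{list} is a finite sequence of
ordinals whose $j$-th entry is below $\theta_j$. Each module $M$ will receive a
list $\ell(M)$ with entries $\ell_j(M)$. For $j\le|\ell(M)|$, the \emph{code}
$\code{M}{j}<\theta_{j+1}$ is the position of $(\ell_1(M),\dots,\ell_j(M))$ in
the lexicographic order.

\subsection{The construction}

We construct sets $F_t\subseteq H_s\cap\Gamma^t$ with admissible decompositions
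$\calM_t$ whose modules carry lists. We start with $F_0=\{\varepsilon\}$, a
single module, and the empty list.

Given $F_t$, let $F'_{t+1}$ be the set of its successors in~$H_s$. This is an
update of~$F_t$. Extend the decomposition from Lemma~\ref{lem:update} to a
maximal admissible decomposition $\calM'_{t+1}$. For $M\in\calM'_{t+1}$, the
\emph{predecessor} $M^-$ is the least member of $\calM_t$ that contains the
connected set $\pi(M)$. The map $M\mapsto M^-$ is monotone, and
\begin{equation}\label{eq:bags}
\pi(B(M))\subseteq B(M^-).
\end{equation}
Indeed, let $x\in B(M)$ and $\pi(x)\in P\in\calM_t$. Then $P[x]$ is a member of
$\calM'_{t+1}$ containing $x$, so it contains $M$, and hence $M^-\subseteq P$.

We process the modules of $\calM'_{t+1}$ from the leaves upwards. Once all
children of $M$ have been processed, we take two steps.

\medskip\noindent\emph{Pruning.}
Two children of $M$, in their current form, are \emph{twins} if they have the
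same boundary and there is a bijection between them which, extended by the
identity on the boundary, preserves
\begin{itemize}
\item adjacency, the annotations of worlds, and the owners of cells;
\item the modules they contain, themselves included, and the lengths of the lists
of these modules;
\item all relations $<$ and $=$ among the ranks of their worlds and the entries
and codes of these lists.
\end{itemize}
From each class of twins keep one whose list is lexicographically least. Delete
the others, and map them onto it by such bijections. We write $\hat C$ for the
child kept in place of~$C$. The lists of $C$ and $\hat C$ have the same length,
and
\begin{equation}\label{eq:least}
\code{\hat C}{j}\le\code{C}{j}\qquad\text{for all } j\le|\ell(C)|.
\end{equation}

\noindent\emph{Updating the list.}
Let $V(M)$ consist of the ranks of the worlds in $B(M)$ and the codes of the
children that were kept. Let $m$ be the greatest length of a list of a child, or
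$0$ if there is none. Take $\ell(M^-)$ and pad it with zeros to length at
least~$m$. The first $m$ entries are \emph{frozen}: we leave them unchanged. The
other entries form the \emph{tail}. Round each tail entry down to the greatest
element of $V(M)$ that does not exceed it, and delete the entry if there is no
such element. Keep only the first occurrence of each ordinal in the tail.
Finally, append the elements of $V(M)$ that are missing from the tail. The result
is $\ell(M)$. It has length $m+|V(M)|$, and it is a list because all elements of
$V(M)$ are below $\theta_{m+1}$.

\medskip
Let $F_{t+1}$ and $\calM_{t+1}$ be what remains when all modules have been
processed, and let $r$ be the composition of all pruning maps. A deleted child
always leaves a twin with the same boundary. So the remaining graph is
$G(F_{t+1})$, and the surviving modules stay connected and keep their bags and
boundaries. The new expansion is a subframe of the old one, so $\calM_{t+1}$ is
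admissible. The map $r$ is a retraction of $F'_{t+1}$ onto $F_{t+1}$ that
preserves annotations and each relation $\sim^i$. It maps each
$M\in\calM'_{t+1}$ onto a module $rM\in\calM_{t+1}$, with roots going to roots,
children to children, bags onto bags, and boundaries onto boundaries.

For $M\in\calM'_{t+1}$, the symbols $\ell(M)$ and $V(M)$ refer to the values
computed when $M$ was processed, even if $M$ is deleted later. After it has been
processed, $M$ is only ever moved as a whole, by bijections between twins. This
gives the following principle.
\begin{quote}
$(\star)$\quad The lists $\ell(M)$ and $\ell(rM)$ have the same length. The
entries and codes of $M$, the ranks of the worlds $w\in B(M)$, and the codes of
the children $\hat C$ compare with one another exactly as the corresponding
ordinals of $rM$, $rw$ and $rC$ do. If $M$ is a root, then $\ell(rM)=\ell(M)$.
\end{quote}

\begin{lemma}\label{lem:size}
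There is a number $K$, computable from $\calG$, $\autW$ and $k$, that bounds the
size of all components of the frames $F_t$ and the length of all lists.
\end{lemma}

\begin{proof}
We bound the size and the list lengths of a processed module $M$ by induction on
its height, which is below $k$ by Lemma~\ref{lem:shape}. The bag has at most $b$
nodes. The boundaries of the children lie in the set $B(M)\cup\partial M$ of size
at most $b+k$. By induction, each child has boundedly many nodes, modules and
list entries. So there are boundedly many classes of twins. This bounds the size
of $M$ after pruning, and also $m+|V(M)|$. All these bounds are computable.
\end{proof}

\subsection{Preserving the parity condition}

A \emph{thread} is a sequence of worlds $w_t\in F_t$ such that
$w_{t+1}=r(w'_{t+1})$ for some successor $w'_{t+1}$ of~$w_t$. Threads are the
plays of the folded strategy. Pruning may increase the ranks on a thread, so the
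progress measure does not apply to it directly. Instead, we show that a violation
of the parity condition would be passed from each module to a larger one, without
end.

\begin{lemma}\label{lem:threads}
Every thread satisfies the parity condition.
\end{lemma}

\begin{proof}
Suppose that the least priority $p$ occurring infinitely often on a thread is
odd. Let $M_t^0\supsetneq\dots\supsetneq M_t^{d_t}$ be the members of $\calM_t$
that contain $w_t$. Let $L_t^0\supsetneq\dots\supsetneq L_t^{d_t}$ be the members
of $\calM'_t$ that contain $w'_t$, so that $rL_t^x=M_t^x$. We call the upper
indices \emph{depths}. Define $g_t$ by $(L_{t+1}^x)^-=M_t^{g_t(x)}$. This map is
monotone, and $g_t(d_{t+1})=d_t$ by~\eqref{eq:bags}.

We consider sequences of depths that are defined from some time on.
\begin{itemize}
\item A \emph{branch} is a sequence $(z_t)$ with $g_t(z_{t+1})=z_t$.
\item A \emph{lineage} is a sequence $(x_t)$ with
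$x_{t+1}=\min\{x : g_t(x)\ge x_t\}$. Equivalently, $L_{t+1}^{x_{t+1}}$ is the
component of $\pi^{-1}(M_t^{x_t})$ that contains $w'_{t+1}$.
\item A sequence $(z_t)$ is \emph{falling} if, from some time on, there are
positions $e_t$ such that $\ell_{e_t}(L_t^{z_t})\in V(L_t^{z_t})$ and
$\ell_{e_{t+1}}(L_{t+1}^{z_{t+1}})\le\ell_{e_t}(M_t^{z_t})$, with strict
inequality infinitely often.
\item It is \emph{$j$-falling} if, from some time on, the codes in
$\code{L_{t+1}^{z_{t+1}}}{j}\le\code{M_t^{z_t}}{j}$ are defined and this
inequality holds, strictly infinitely often.
\end{itemize}
The branch $(d_t)$ is falling. To see this, choose $e_t$ with
$\ell_{e_t}(L_t^{d_t})=\mu_p(w'_t)$. Then $\ell_{e_t}(M_t^{d_t})=\mu_p(w_t)$
by~$(\star)$, and the required inequalities are those of the progress measure.

\medskip\noindent\emph{Claim 1. Every falling branch $(z_t)$ is $j$-falling for
some $j$.}

We omit the upper index $z_t$. At any sufficiently late time $u$, we may place a
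marker on position $e_u$ and follow it through the list updates. A marker on a
frozen entry stays where it is. A marker on a tail entry moves to the position of
the rounded value in the new tail. We maintain the invariant that the marked
entry of $\ell(M_t)$ is at least $\ell_{e_t}(M_t)$. It is then at least
$\ell_{e_{t+1}}(L_{t+1})$, which belongs to $V(L_{t+1})$. So the rounded value
exists and is at least $\ell_{e_{t+1}}(L_{t+1})$. By~$(\star)$, the invariant
holds again for $M_{t+1}$.

The position of a marker never increases, so it is eventually a constant~$j$.
From then on, the updates neither delete nor increase any of the first $j$
entries. If they lower the marked entry infinitely often, the branch is
$j$-falling.

Suppose that this happens for no marker. Place a marker, and wait until the
updates no longer lower its entry. After the next step with
$\ell_{e_{t+1}}(L_{t+1})<\ell_{e_t}(M_t)$, place a second marker on $e_{t+1}$.
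Its entry is smaller than that of the first. This remains so forever: updates
leave the first entry unchanged and do not increase the second, and $r$ preserves
the comparison by~$(\star)$. Repeating this, we obtain $K+1$ markers with
distinct entries in one list, contrary to Lemma~\ref{lem:size}.

\medskip\noindent\emph{Claim 2. If a branch $(z_t)$ is $j$-falling, then some
lineage $(x_t)$ with $x_t\le z_t$ is $j$-falling.}

We consider only times from which on the inequalities for $(z_t)$ hold. The list
of a module is at least as long as those of its children. So
$c_t(x)=\code{M_t^x}{j}$ and $c'_t(x)=\code{L_t^x}{j}$ are defined for all
$x\le z_t$. For $x<z_{t+1}$, the first $j$ entries of $L_{t+1}^x$ are frozen.
Hence
\begin{equation}\label{eq:frozen}
c'_{t+1}(x)\le c_t(g_t(x))\quad\text{for } x\le z_{t+1},
\qquad\text{with equality if } x<z_{t+1}.
\end{equation}
Moreover, \eqref{eq:least} and $(\star)$ give, for $x<z_t$,
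\begin{equation}\label{eq:transfer}
c'_t(x+1)\le c'_t(x)\ \Longrightarrow\ c_t(x+1)\le c_t(x),
\qquad\text{and likewise for } <.
\end{equation}

Let $x^u$ be the lineage that starts at time $u$ with $x^u_u=z_u$. By induction,
$x^u_t\le x^v_t\le z_t$ whenever $u\le v\le t$. Two lineages that meet stay
together. There is a time $u$ such that every $x^v$ with $v>u$ eventually meets
$x^u$. Otherwise we would find $k$ lineages with distinct depths at all late
times, contrary to Lemma~\ref{lem:shape}(i). Fix such a $u$ and put $x_t=x^u_t$.

The function $c_t$ is non-increasing on the interval $[x_t,z_t]$. This is trivial
for $t=u$. As $g_t$ maps $[x_{t+1},z_{t+1}]$ monotonically into $[x_t,z_t]$, the
property passes from $c_t$ to $c'_{t+1}$ by~\eqref{eq:frozen}, and then to
$c_{t+1}$ by~\eqref{eq:transfer}. It follows that every lineage $y=x^v$ with
$v\ge u$ satisfies
\begin{equation}\label{eq:lineage}
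c'_{t+1}(y_{t+1})\le c_t(g_t(y_{t+1}))\le c_t(y_t).
\end{equation}

It remains to show that, for $y=x$, the inequality is strict infinitely often.
Suppose not. Choose $v>u$ such that $c'_{t+1}(x_{t+1})=c_t(x_t)$ for all
$t\ge v-1$ and $c'_v(z_v)<c_{v-1}(z_{v-1})$. For $y=x^v$ we get
\[
c'_v(y_v)<c_{v-1}(z_{v-1})\le c_{v-1}(x_{v-1})=c'_v(x_v).
\]
Whenever $c'_t(y_t)<c'_t(x_t)$, applying \eqref{eq:transfer} along the interval
$[x_t,y_t]$ gives $c_t(y_t)<c_t(x_t)$. Then \eqref{eq:lineage} and the choice of
$v$ give $c'_{t+1}(y_{t+1})<c'_{t+1}(x_{t+1})$. So $y$ never meets $x$, contrary
to the choice of~$u$.

\medskip\noindent\emph{Claim 3. If a lineage $(x_t)$ is $j$-falling, then
$(x_t-1)$ is eventually a falling branch.}

If some $x_t$ is $0$, then so are all later ones. As $r$ does not change the list
of a root, the codes $\code{M_t^0}{j}$ would then yield an infinite descending
sequence of ordinals. So $x_t>0$ throughout.

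Let $I_t$ be the set of owners of cells in $\partial M_t^{x_t}$. For $i\in I_t$,
the cells of player $i$ in this boundary lie in a single bag, by
Lemma~\ref{lem:shape}(iii). Let $h_t(i)$ be its depth. The boundary meets the bag
of the parent, so $x_t-1=\max_{i\in I_t}h_t(i)$. Since $r$ respects bags,
boundaries and owners, $I_t$ and $h_t$ describe $\partial L_t^{x_t}$ as well.

Now $L_{t+1}^{x_{t+1}}$ is a component of $\pi^{-1}(M_t^{x_t})$, so $\pi$ maps
its boundary into $\partial M_t^{x_t}$. With~\eqref{eq:bags}, this gives
$I_{t+1}\subseteq I_t$ and $h_t(i)=g_t(h_{t+1}(i))$ for $i\in I_{t+1}$. The sets
$I_t$ are thus eventually constant. From then on, monotonicity of $g_t$ yields
$g_t(x_{t+1}-1)=x_t-1$, so $(x_t-1)$ is a branch.

For $C=L_t^{x_t}$, the code $\code{\hat C}{j}$ belongs to $V(L_t^{x_t-1})$. Let
$e_t$ be its position in the tail of $\ell(L_t^{x_t-1})$. By \eqref{eq:least} and
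$(\star)$,
\[
\ell_{e_{t+1}}(L_{t+1}^{x_{t+1}-1})\le\code{L_{t+1}^{x_{t+1}}}{j}
\le\code{M_t^{x_t}}{j}=\ell_{e_t}(M_t^{x_t-1})
\]
for all large $t$, and the middle inequality is strict infinitely often. So the
branch is falling.

\medskip
Together, the claims turn any falling branch into a falling branch whose depths
are eventually strictly smaller. Starting from $(d_t)$ and doing this $k$ times
contradicts Lemma~\ref{lem:shape}(i).
\end{proof}

The bound $K$ does not depend on the witness. We can therefore search for a
folded witness in a finite game of perfect information, in the manner
of~\cite{BKP11,BBFGNS26}.

\begin{theorem}\label{thm:decidable}
For games with any number of players that are $k$-simple for some $k$, the
synthesis problem is decidable for all parity tree specifications. Whenever a
winning strategy exists, a finite-state one exists and can be constructed. The
number $k$ need not be given.
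\end{theorem}

\begin{proof}
Find $k$ by Lemma~\ref{lem:local}(iii), and compute~$K$. Consider the following
game between Builder and Spoiler. Its positions are the frames on subsets of
$\{1,\dots,K\}$ whose worlds are also annotated with states of~$\autW$. The
initial position has one world, annotated with the initial states. At a position
$F$, Builder selects
\begin{itemize}
\item a choice $a$ on $F$;
\item for each world $w$, a transition of $\autW$ from the state of $w$ with
action profile $a(w)$, which annotates the worlds $(w,d)$ of $F\cdot a$;
\item for each component $U$ of $F\cdot a$, a position $F_U$ and a map
$r_U\colon U\to F_U$ that preserves annotations and each relation $\sim^i$.
\end{itemize}
Spoiler picks a component $U$, and the play continues at~$F_U$. A \emph{trace} of
a play is a sequence of worlds in the successive positions, in which each $w$ is
followed by $r_U(w,d)$ for some $(w,d)$ in the chosen component. Builder wins if
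all infinite traces satisfy the parity condition. This is an $\omega$-regular
condition, since an automaton can guess a violating trace. By the
B\"uchi--Landweber theorem~\cite{BL69}, the winner of such a game is computable
and has a computable finite-memory winning strategy.

If there is a witness, Builder wins by playing isomorphic copies of the
components of the frames $F_t$, with the maps~$r$. These are positions by
Lemma~\ref{lem:size}. All traces are threads, so Lemma~\ref{lem:threads} applies.

Conversely, take a finite-memory winning strategy of Builder. Player $i$ stores
the current position $F$, the memory state of Builder, and one of his own cells
$y$ in~$F$. He plays the action that Builder's choice assigns to him on~$y$. The
worlds $(w,d)$ with $w\in y$ that produce his next observation form a cell of
$F\cdot a$. This cell lies in one component $U$, and $r_U$ maps it into a cell
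of~$F_U$. The player stores $F_U$, the updated memory state, and that cell.

By induction along any history that follows this profile, all players store the
same position and memory state, and their cells are those of the world reached by
the trace along the directions of the history. The annotation of this world
contains the true states of the machines~$\calO^i$. The states of $\autW$ in
these annotations form a run on the tree of histories. It is accepting because
all traces satisfy the parity condition.
\end{proof}

\section{Undecidable Classes}

We now show that each of the two obstacles causes undecidability on its own. A
\emph{Wang tile} is a unit square with coloured sides, and adjacent tiles must
have the same colour on their common side. We use two known facts. First, no
algorithm separates the finite tile sets that admit a doubly periodic tiling of
the plane from those that admit no tiling~\cite{GK72}. Second, given a finite
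tile set with a \emph{blank} tile, whose four sides have the same colour, it is
undecidable whether the plane has a tiling with finitely many non-blank tiles and
at least one~\cite{Kar94}. We call this a \emph{finite tiling}.

\subsection{Long paths}

Undecidability from chains of uncertainty is well known~\cite{PR90,BK10}. We
recall a version of the argument in which the information graphs are exactly
paths.

\begin{lemma}\label{lem:paths}
Synthesis and its finite-state variant are undecidable for two-player games in
which the information graphs of all d-states are paths.
\end{lemma}

\begin{proof}
Nature either sends no signal, or she signals player~1 in a stage $x$ of her
choice and player~2 in stage $x$ or $x+1$. Nothing else is observed. After $t$
stages, the information graph is the path
$v_0,u_0,v_1,\dots,v_{t-1},u_{t-1},v_\infty,u_\infty$. Here $u_x$ and $v_x$ are
the cells of players 1 and 2 signalled in stage $x$, and $\infty$ means that no
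signal has arrived.

After his signal, each player writes an infinite row of tiles. The row of
player~1 must match horizontally. If the signals were simultaneous, the two rows
must be equal. Otherwise, the row of player~2 must fit on top of that of
player~1. This condition is $\omega$-regular. A winning strategy tiles a
quadrant, and hence the plane by compactness. A doubly periodic tiling gives a
finite-state winning strategy.
\end{proof}

\subsection{Even thick stars}

Without long paths, we cannot spread the rows of a tiling over a d-state. We let
the centre of a star write them one after the other instead. Each tip will supply
a pointer from one tile to a tile in the next row. The encoding resembles those
for one-clock timed automata, where a liveness condition is used to limit
insertion errors~\cite{LW08}. There the clock keeps the pointers in order. Here
they are arbitrary, and we align them with the following lemma.

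Let $R_0,R_1,\dots$ be finite linear orders with maps $f\colon R_j\to R_{j+1}$. A
\emph{drift} is a sequence $(c_j)_{j\ge j_0}$ with $c_j\in R_j$ such that
$c_{j+1}\ne f(c_j)$ infinitely often, and either $c_{j+1}\ge f(c_j)$ for all $j$
or $c_{j+1}\le f(c_j)$ for all~$j$.

\begin{lemma}\label{lem:drift}
If there is no drift, then $f\colon R_j\to R_{j+1}$ is an order isomorphism for
all large~$j$.
\end{lemma}

\begin{proof}
Suppose that infinitely many $R_j$ contain an element $u_j$ outside the image
of~$f$. For two such indices $i<j$, the iterate $f^{j-i}(u_i)$ differs
from~$u_j$. By Ramsey's theorem, there is an infinite set of indices on which it
is always smaller, or always larger. Start at the first of these elements, follow
$f$, and switch to the next one on reaching its row. Continuing in this way gives
a drift.

So $f$ is eventually surjective, and therefore eventually bijective. From then
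on, the rows split into finitely many orbits of~$f$. If $f$ fails to preserve the
order infinitely often, then two orbits $(u_j)$ and $(v_j)$ change their relative
order infinitely often. In that case $c_j=\max(u_j,v_j)$ is a drift.
\end{proof}

\begin{theorem}\label{thm:stars}
Fix $\lambda\ge1$. Synthesis and its finite-state variant are undecidable for
two-player games in which the information graph of every d-state is a subgraph of
some $S_{k,2\lambda}$. This holds even if the observations do not depend on the
actions and the objective is given by a deterministic co-B\"uchi word automaton.
\end{theorem}

\begin{proof}
\emph{Observations.}
Take a path with nodes $0,\dots,2\lambda$, where edge $e$ joins $e-1$ and~$e$.
The odd nodes belong to player~1, and the even nodes to player~2. In stage~$0$,
Nature places a token on one of the edges $1,\dots,\lambda$. In each later stage
she chooses \emph{wait}, \emph{mark} or \emph{flip}. A stage with a mark or a
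flip is called \emph{marked}. Waiting has no effect. If the token is on an edge
$e\le\lambda$, a mark leaves it there, and a flip moves it to the mirror edge
$2\lambda+1-e$. If $e>\lambda$, a marked stage \emph{stops} the play: from that
stage on, both players observe only a symbol~$\bot$.

After each stage of a play that has not stopped, each player observes his own end
node of the edge that holds the token. If this node is neither $0$ nor
$2\lambda$, he also observes whether the stage was marked.

Consider the unstopped histories of a given positive length, and let $\sigma$
denote the set of marked stages. The token is on an edge $e>\lambda$ exactly if
the last marked stage was a flip, and there can be no earlier flip. A player who
now sees a node $y\le\lambda$ has always seen~$y$. A player who sees $y>\lambda$
saw $2\lambda-y$ before the last marked stage and has seen $y$ since. Hence there
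is one cell for node $0$, the \emph{centre}. There is one cell for node $2\lambda$
for each value of $\max\sigma$, a \emph{tip}. The cells for the other nodes are
determined by the node and~$\sigma$.

Each nonempty $\sigma$ thus contributes its own path of length $2\lambda$ from the
centre to the tip for $\max\sigma$. The empty set contributes a pendant path of
length $\lambda$ at the centre. This is a subgraph of some $S_{k,2\lambda}$. The
histories stopped in a given stage are disconnected from all others, and they
reproduce a subgraph of the graph just before that stage. So all d-states have
the required form.

\medskip\noindent\emph{Objective.}
Let $T$ be a tile set with a blank tile. In each stage both players play a bit,
and player~2 also plays a letter from $T\cup\{\#\}$. We require the following.
\begin{enumerate}[(W1)]
\item The two bits agree in every stage that begins with the play unstopped and
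the token on an edge $e\ge2$.
\end{enumerate}
The other conditions concern only plays in which the token stays on edge~$1$
forever. Let $a_1a_2\dots$ be the letters played in stages $1,2,\dots$.
\begin{enumerate}[(W1)]
\setcounter{enumi}{1}
\item This word has the form $R_0\#R_1\#\cdots$. Each \emph{row} $R_j$ is a
nonempty, horizontally matching sequence of tiles that begins and ends with a
blank. Infinitely many rows are entirely blank, and infinitely many are not. We
identify a row with the set of its stages.
\item If exactly one stage $c$ is marked and $c\in R_j$, then there is a first
stage $d>c$ in which player~1 plays~$1$. It lies in $R_{j+1}$, and $a_d$ fits on
top of~$a_c$.
\item Suppose that the marked stages are $c_{j_0},c_{j_0+1},\dots$ with
$c_j\in R_j$ for all $j\ge j_0$. Call $c_{j+1}$ \emph{early} if player~1 plays no
$1$ in the stages $d$ with $c_j<d\le c_{j+1}$. Call it \emph{late} if he plays a
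$1$ in some stage $d$ with $c_j<d<c_{j+1}$. If infinitely many marks are early or
late, then both kinds must occur.
\end{enumerate}
These conditions are expressible in monadic second-order logic, so they define an
$\omega$-regular set of plays, effectively in~$T$.

\medskip\noindent\emph{From a tiling to a strategy.}
Given a finite tiling, enclose its non-blank tiles in a rectangle whose border
tiles are blank, and let $m$ be its width. Player~2 writes the rows of this
rectangle from bottom to top, cyclically. At any node other than $0$, a player
knows the last marked stage. He plays $1$ exactly if it was $m+1$ stages ago. At
node $0$, player~2 plays the bit~$0$. Conditions (W1)--(W3) hold. In (W4), an
early mark lies in a column to the left of the previous mark, a late mark in a
column to the right, and any other mark in the same column. So if only one kind
occurs, it occurs fewer than $m$ times. This strategy is finite-state and
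winning.

\medskip\noindent\emph{From a strategy to a tiling.}
Take any winning strategy. Player~2 cannot distinguish the plays on edge~$1$, so
he writes the same word on all of them. For each nonempty $\sigma$, condition
(W1) forces the same bit at the cells for the nodes $1,\dots,2\lambda$ on the
path of~$\sigma$. The last of these cells depends only on $\max\sigma$. Hence, on
edge~$1$, the bit of player~1 in stage $d$ is a function $\gamma(c,d)$ of $d$ and
the last marked stage $c<d$.

For a stage $c$ in a row, let $f(c)$ be the least $d>c$ with $\gamma(c,d)=1$. By
(W3), $f$ maps $R_j$ into $R_{j+1}$, and $a_{f(c)}$ fits on top of~$a_c$. In
(W4), the mark $c_{j+1}$ is early exactly if $c_{j+1}<f(c_j)$, and late exactly
if $c_{j+1}>f(c_j)$. Nature can mark any sequence of stages, so there is no
drift. By Lemma~\ref{lem:drift}, from some point on all rows have the same length
and each fits on top of the previous one. Beyond that point, take two blank rows
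with a non-blank row between them. The rectangle they delimit has a blank border,
and it extends to a finite tiling.

\medskip\noindent\emph{A co-B\"uchi objective.}
Take a nondeterministic B\"uchi automaton for the losing plays. Let Nature also
choose one of its states in each stage, unseen by both players. The team wins
unless these states form an accepting run on the play. This is a deterministic
co-B\"uchi condition. The change affects neither the winning strategies nor the
information graphs.
\end{proof}

We can now put the two halves together. For a class $\calC$ of graphs,
\emph{synthesis over $\calC$} is the synthesis problem for two-player games,
under the promise that the information graphs of all their d-states belong
to~$\calC$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\calC$ be a class of finite graphs closed under isomorphism and subgraphs.
The following are equivalent.
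\begin{enumerate}[(i)]
\item For some $k$, no graph in $\calC$ contains a $k$-path or an even thick
$k$-star.
\item Synthesis over $\calC$ is decidable.
\item The finite-state variant of synthesis over $\calC$ is decidable.
\item Every solvable instance over $\calC$ has a finite-state winning strategy
whose size is bounded by a computable function of the instance.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Omitting the worlds turns a path in an incidence graph into a path in
the information graph. A $(2k+1)$-path would yield a $k$-path. A thick star whose
centre and tips have the same owner would yield an even thick star. So every game
over $\calC$ is $(2k+1)$-simple. For this fixed parameter, the procedure in
Theorem~\ref{thm:decidable} gives (ii), (iii) and~(iv). Also, (iv) implies (ii),
since it is decidable whether a given finite-state strategy is winning.

Now assume that (i) fails. If $\calC$ contains all paths, then
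Lemma~\ref{lem:paths} refutes (ii) and~(iii). Otherwise the paths in $\calC$ have
bounded length, and $\calC$ contains even thick $k$-stars for all~$k$. Apply the
pigeonhole principle to the lengths of the paths at each tip, and then to the
tips. For every $k$, this yields some $S_{k,2\lambda}$ in $\calC$, with $\lambda$
from a fixed finite range. One value of $\lambda$ occurs for infinitely many $k$,
and hence works for all~$k$. Theorem~\ref{thm:stars} now refutes (ii) and~(iii).
\end{proof}

\section{Applications}

\subsection{Finite knowledge with hidden objectives}

Two labelled frames are \emph{homomorphically equivalent} if there are maps in
both directions that preserve the labels and the relations~$\sim^i$.
By~\cite{BKP11}, synthesis for observable $\omega$-regular objectives is
decidable on games whose d-states, labelled with game positions, fall into
finitely many equivalence classes. For a deterministic objective, the game
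position at a history can be taken to consist of the states of all the automata
and the latest observations. The criterion fails once the objective is hidden.

\begin{corollary}\label{cor:bkp}
Synthesis is undecidable for a class of two-player games with deterministic
co-B\"uchi objectives in which
\begin{enumerate}[(i)]
\item deleting one vertex from the information graph of any d-state leaves a
disjoint union of stars, so these graphs have tree-depth at most three;
\item each game has finitely many labelled d-states up to homomorphic
equivalence;
\item every solvable instance has a finite-state winning strategy.
\end{enumerate}
The size of these strategies has no computable bound.
\end{corollary}

\begin{proof}
Take the games of Theorem~\ref{thm:stars} with $\lambda=1$. Properties (i) and
(iii) follow from its proof. For (ii), note that a cell of player~1 meets at most
the centre and one tip. Describe it by the two sets of labels on the worlds that
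it shares with them. First merge worlds that have the same cells and the same
label. Next, merge cells of player~1 that have the same description and the same
tip, or no tip. Finally, merge tips that carry the same set of descriptions. Each
step is a retraction, and the result has bounded size. The last statement holds
because a computable bound would allow an exhaustive search.
\end{proof}

\subsection{Decidable classes}

Theorem~\ref{thm:decidable} clearly covers the games with d-states of bounded
size considered in~\cite{BMR16}. It also covers static and dynamic hierarchical
information~\cite{PR90,KV01,BMV15}. Suppose that, in every d-state, the $n$ cells
of each world are totally ordered by inclusion. A largest cell of a component then
contains all its worlds. Deleting such a cell from every component, $n$ times in
succession, leaves no edges. So there is no $2^{n+1}$-path. Further, a path from a
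cell $y$ to another cell of the same player must pass through one of the at most
$n-1$ cells that properly contain~$y$. So the game is $2^{n+1}$-simple.

The theorem also applies when no hierarchy is ever restored. Let Nature signal
player~1 in a stage of her choice. In the same stage she decides, unseen by
player~1, whether to signal player~2 too. If she does, player~2 receives a private
bit in every later stage. The d-states grow without bound, and on plays where only
player~1 is signalled, the two information sets stay incomparable forever. Yet the
information graphs are trees without a $6$-path. This is an instance of the first
statement below.

\begin{corollary}
\begin{enumerate}[(i)]
\item Synthesis over a subgraph-closed class of forests is decidable if, and only
if, its trees have bounded diameter.
\item For $m\ge2$, synthesis over the subgraphs of the graphs $S_{k,m}$, for
$k\ge1$, is decidable if, and only if, $m$ is odd.
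\end{enumerate}
\end{corollary}

\begin{proof}
A forest contains no thick $2$-star, which gives~(i). In (ii), the paths have
bounded length, and the case of even $m$ is immediate. Let $m$ be odd. An even
thick $3$-star in $S_{k,m}$ would have four vertices of degree at least three on
the same side of the bipartition. These would be tips of $S_{k,m}$. But any two
tips of $S_{k,m}$ are separated by its centre.
\end{proof}

\section{Discussion}

With hidden objectives, it is not enough to bound what the players know about one
another at each moment. It also matters how often the same histories can be
regrouped. In the games of Theorem~\ref{thm:stars}, each marked stage detaches a
cell from one tip and attaches it to a new one, which has just split off from the
centre. This is why the centre and the tips have the same owner. Claim~3 in the
proof of Lemma~\ref{lem:threads} shows that, in the absence of such stars, a
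lineage of modules changes its parent only finitely often. It is the only place
where their absence is used.

The classification has definite limits. It concerns classes of graphs, and a
particular observation structure may be decidable even though its graphs contain
the obstacles. The promise refers to all strategies; we have not treated the case
where it is known only for one winning strategy. Our procedure is nonelementary,
as it must be once hierarchical games with arbitrarily many players are
included~\cite{PR79,PR90}. Finally, for three or more players we have proved only
that $k$-simplicity is sufficient. The other players then impose further structure
on paths and stars, and it remains open which of the resulting patterns can be
sustained by a game and cause undecidability.

\begin{thebibliography}{99}

\bibitem{BBBFS20}
B.~B\'erard, B.~Bollig, P.~Bouyer, M.~F\"ugger, and N.~Sznajder.
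\newblock Synthesis in presence of dynamic links.
\newblock arXiv:2002.07545, 2020.

\bibitem{BK10}
D.~Berwanger and {\L}.~Kaiser.
\newblock Information tracking in games on graphs.
\newblock {\em Journal of Logic, Language and Information}, 19(4):395--412, 2010.

\bibitem{BKP11}
D.~Berwanger, {\L}.~Kaiser, and B.~Puchala.
\newblock A perfect-information construction for coordination in games.
\newblock In {\em FSTTCS 2011}, volume~13 of {\em LIPIcs}, pages 387--398, 2011.

\bibitem{BM14}
D.~Berwanger and A.~B. Mathew.
\newblock Infinite games with finite knowledge gaps.
\newblock arXiv:1411.5820, 2014.

\bibitem{BMR16}
D.~Berwanger, A.~B. Mathew, and R.~Ramanujam.
\newblock A retraction theorem for distributed synthesis.
\newblock arXiv:1604.07564, 2016.

\bibitem{BMV15}
D.~Berwanger, A.~B. Mathew, and M.~van~den Bogaard.
\newblock Hierarchical information and the synthesis of distributed strategies.
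\newblock arXiv:1506.03883, 2015.

\bibitem{BBFGNS26}
B.~Bollig, P.~Bouyer-Decitre, M.~F\"ugger, D.~Ghosh, T.~Nowak, and N.~Sznajder.
\newblock Distributed {LTL} synthesis under arbitrary message adversaries.
\newblock arXiv:2611.04561, 2026.

\bibitem{BL69}
J.~R. B\"uchi and L.~H. Landweber.
\newblock Solving sequential conditions by finite-state strategies.
\newblock {\em Transactions of the AMS}, 138:295--311, 1969.

\bibitem{DO96}
G.~Ding and B.~Oporowski.
\newblock On tree-partitions of graphs.
\newblock {\em Discrete Mathematics}, 149:45--58, 1996.

\bibitem{FS05}
B.~Finkbeiner and S.~Schewe.
\newblock Uniform distributed synthesis.
\newblock In {\em LICS 2005}, pages 321--330. IEEE, 2005.

\bibitem{GH82}
Y.~Gurevich and L.~Harrington.
\newblock Trees, automata, and games.
\newblock In {\em STOC 1982}, pages 60--65. ACM, 1982.

\bibitem{GK72}
Y.~Gurevich and I.~Koryakov.
\newblock Remarks on {B}erger's paper on the domino problem.
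\newblock {\em Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem{Kar94}
J.~Kari.
\newblock Reversibility and surjectivity problems of cellular automata.
\newblock {\em Journal of Computer and System Sciences}, 48(1):149--182, 1994.

\bibitem{Kla94}
N.~Klarlund.
\newblock Progress measures, immediate determinacy, and a subset construction for
tree automata.
\newblock {\em Annals of Pure and Applied Logic}, 69:243--268, 1994.

\bibitem{KV01}
O.~Kupferman and M.~Y. Vardi.
\newblock Synthesizing distributed systems.
\newblock In {\em LICS 2001}, pages 389--398. IEEE, 2001.

\bibitem{LW08}
S.~Lasota and I.~Walukiewicz.
\newblock Alternating timed automata.
\newblock {\em ACM Transactions on Computational Logic}, 9(2), 2008.

\bibitem{NO06}
J.~Ne\v{s}et\v{r}il and P.~Ossona~de Mendez.
\newblock Tree-depth, subgraph coloring and homomorphism bounds.
\newblock {\em European Journal of Combinatorics}, 27(6):1022--1041, 2006.

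\bibitem{PR79}
G.~L. Peterson and J.~H. Reif.
\newblock Multiple-person alternation.
\newblock In {\em FOCS 1979}, pages 348--363. IEEE, 1979.

\bibitem{PR90}
A.~Pnueli and R.~Rosner.
\newblock Distributed reactive systems are hard to synthesize.
\newblock In {\em FOCS 1990}, pages 746--757. IEEE, 1990.

\bibitem{Saf88}
S.~Safra.
\newblock On the complexity of $\omega$-automata.
\newblock In {\em FOCS 1988}, pages 319--327. IEEE, 1988.

\end{thebibliography}

\end{document}
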